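# Hub-addressed signal routing in random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubs can enable a weak signal to cross a network without carrying it themselves. We show that they can also decide where it goes, even if they send the same input to every node. We study networks whose links transmit when a common hub drive exceeds link-specific thresholds, drawn independently from one continuous distribution. In a directed Erdős–Rényi network with $N$ nodes and fixed mean degree $b>1$, a suitable time course of the drive steers a pulse between almost any connected pair of nodes while activating only about $\ln N$ nodes. The least delay is asymptotically the graph distance $\ln N/\ln b$ if $b\le e$, and $\ln N/(1+\ln\ln b)$ if $b>e$. We determine the full trade-off between delay and activity. If the drive must be learned from yes/no feedback of the target, and both the activity and the gain of the drive are limited to $N^\alpha$ with $0<\alpha<1$, the least delay becomes $\max\{1-\alpha,1/\ln b\}\ln N$. This is approached with $O(\ln N)$ trials and cannot be beaten with $N^{o(1)}$ trials of logarithmic duration.

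---

A network that serves many communication tasks has to direct each signal to its destination and keep it away from most other places. In neural circuits, signals may travel as pulses of synchronous spikes through sequences of subnetworks [1], and such circuits can contain highly connected hub cells [2]. Jahnke, Memmesheimer and Timme [3] linked these two features. In their model, hub activity lifts weak connections between subnetworks above the threshold for transmission. The hubs are unspecific: they support whichever chain has been started, so the starting point determines the route. If chains branch, however, something has to choose among the branches. An input that is the same for all of them appears unable to do so.

In this Letter, we prove that an unspecific input can make this choice. Random differences between link strengths turn the time course of hub activity into an address. In layered networks, this address holds at most one nat per step about a prescribed route. In recurrent random networks, it suffices to reach almost every accessible target with little stray activity. We determine the optimal delay there, both for a controller that knows the network and for one that must learn from the target's response.

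Consider a directed network whose nodes represent subnetworks. In Ref. [3], propagation sets in once the number of active hubs passes a critical value that depends on the coupling strength. We therefore give each link $(u,v)$ a threshold $\theta_{uv}$. The thresholds are independent, have a common continuous distribution, and stay fixed in time. Measuring hub activity by its quantile in this distribution, we may take them uniform on $[0,1]$. A *drive* is a sequence $h=(h_1,\dots,h_n)\in[0,1]^n$ of hub activities. The set of active nodes evolves as

$$A_k=\{v:\ \theta_{uv}\le h_k\text{ for some link }(u,v)\text{ with }u\in A_{k-1}\}.\tag{1}$$

A walk is *open* under $h$ if, for each $k$, its $k$th link has threshold at most $h_k$. A *path* is a walk without repeated nodes. Starting from $A_0=\{s\}$, the drive *delivers* to a target $t$ if $t\in A_n$.

A stationary hub echo cannot route, even if its level is tuned to the target. For constant drives, the sets $A_k$ grow with the level. If at most $w$ nodes may be active at a time, all constant drives together thus reach at most $nw$ targets within $n$ steps.

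Now let the drive trace the thresholds along one chosen path. This path stays open, whereas a competing link opens at step $k$ with probability $h_k$. Since $\mathbb E\ln h_k=-1$, stray activity should decay if paths multiply more slowly than $e^k$.

In a layered network, where links lead only from layer $k-1$ to layer $k$, this is easily proved. Suppose that at most $Cb^\ell$ paths of length $\ell$ start at any node. Split each open path at its last contact with the chosen one. This gives $\mathbb E[\,|A_k|\mid h]\le C\sum_{j\le k}\prod_{j<i\le k}bh_i$. By concavity, for $0<\sigma\le1$,

$$\mathbb E|A_k|^\sigma\le C^\sigma\sum_{\ell\ge0}\Big(\frac{b^\sigma}{1+\sigma}\Big)^{\ell}.\tag{2}$$

For $b<e$ and small $\sigma$ the sum is finite, so the pulse remains localized at all depths.

No layered architecture does better than one nat per step, even if it carries several pulses at once. Take any finite network with layers $0,\dots,n$, and call a path from layer $0$ to layer $n$ a *route*. Let $O(h)$ be the set of links lying on open routes. A *pattern* is the link set of a nonempty union of routes. It is *addressable* if it equals $O(h)$ for some $h$.

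**Theorem 1.** *Let $S_1,\dots,S_M$ be distinct patterns, fixed independently of the thresholds, each with exactly $d_k$ links at step $k$. Then*

$$\frac1M\sum_{i=1}^M\mathbb P(S_i\text{ is addressable})\le\mathbb P\big(\mathrm{Poisson}(\ln M)\le n\big).\tag{3}$$

*In particular, the left side tends to zero if $(\ln M-n)/\sqrt n\to\infty$.*

*Proof.* By monotonicity, $S$ is addressable exactly if $O(H)=S$, where $H_k$ is the largest threshold of $S$ at step $k$. Let $q_S(h)$ be the probability that $O(h)=S$ given that all links of $S$ are open. It involves only the other thresholds, and $\mathbb P(O(h)=S)=q_S(h)\prod_kh_k^{d_k}$. With $y_k=-d_k\ln h_k$,

$$\mathbb P(S\text{ is addressable})=\int q_S(h)\prod_kd_kh_k^{d_k-1}\,dh=\int_{\mathbb R_+^n}\mathbb P(O(h)=S)\,dy .$$

For fixed $h$, the events $O(h)=S_i$ are disjoint, and each has probability at most $e^{-\sum y_k}$. The sum over $i$ is therefore at most

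$$\int_{\mathbb R_+^n}\min\{1,Me^{-\sum y_k}\}\,dy=\sum_{j=0}^n\frac{(\ln M)^j}{j!}.\qquad\square$$

The bound is sharp. Among $M$ disjoint chains, a given one fails to be addressable with probability at most $\mathbb E\min\{1,M\theta_1\cdots\theta_n\}$. This tends to zero if $(n-\ln M)/\sqrt n\to\infty$.

Delivery to a target asks for less than following a prescribed route, because the controller may search for a favorable path. We now turn to this problem in recurrent networks. Let each ordered pair of $N$ nodes be linked independently with probability $b/N$, where $b>1$ is fixed, and fix two nodes $s\ne t$. We measure the cost of a drive by its *activity* and its *gain*,

$$W(h)=\sum_{k=0}^n|A_k|,\qquad G(h)=\sum_{0\le j\le k\le n}\ \prod_{j<i\le k}bh_i .\tag{4}$$

The gain quantifies the risk of a runaway response: on a random tree with mean offspring $b$, it is the expected activity if one stray pulse starts at every step. A drive is *$w$-confined* if $W(h)\le w$ and $G(h)\le w$. Let $T$ be the least length of a $w$-confined drive that delivers to $t$, with $T=\infty$ if there is none.

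**Theorem 2.** *Let $\ln w/\ln N\to\alpha\in[0,1)$ and $w/\ln N\to\infty$. Conditioned on the existence of a path from $s$ to $t$,*

$$\frac T{\ln N}\longrightarrow\tau_*(\alpha,b)=\max_{0<\sigma\le1}\frac{1-(1-\sigma)\alpha}{\sigma\ln b-\ln\sigma}\tag{5}$$

*in probability. The limit is the same if only one of the conditions $W\le w$ and $G\le w$ is imposed.*

The proofs of this and the next theorem are given in the Supplemental Material. For $\alpha=0$, the budget $w$ may exceed the length of the path by an arbitrarily slowly growing factor, and

$$\tau_*(0,b)=\begin{cases}1/\ln b&\text{for }b\le e,\\ 1/(1+\ln\ln b)&\text{for }b>e.\end{cases}\tag{6}$$

For $b\le e$, a localized pulse thus arrives as early, to leading order, as a flood of the whole network. For larger $b$, it takes a detour along links with unusually low thresholds. In general, $\tau_*=1/\ln b$ holds exactly if $\alpha\ge1-1/\ln b$.

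Theorem 2 lets the controller know all thresholds. Suppose instead that it knows only $N$ and $b$. In each *trial* it starts a pulse at $s$, applies a drive, and learns whether that drive delivered to $t$. Each drive may depend on the earlier answers. Finally, it outputs one drive.

**Theorem 3.** *Let $0<\alpha<1$ and $\tau_\circ=\max\{1-\alpha,\,1/\ln b\}$. Condition on the existence of a path from $s$ to $t$. Say that a learning rule succeeds if it outputs an $N^\alpha$-confined drive of length at most $\tau\ln N$ that delivers to $t$.*

*(a) If $\tau>\tau_\circ$, a rule with $O(\ln N)$ trials of length at most $\tau\ln N$ succeeds with probability tending to one.*

*(b) If $\tau<\tau_\circ$, then for every $C$ there is $\beta>0$ such that every rule, possibly randomized, with at most $N^\beta$ trials of length at most $C\ln N$ succeeds with probability tending to zero.*

The rule in (a) starts from a drive that barely floods the network. It then lowers the hub activity at one step after another, as far as the target still responds. For $\alpha<1-1/\ln b$, the inequality $-\ln\sigma\ge1-\sigma$ gives $\tau_*<\tau_\circ$. In this range, faster addresses exist than this feedback can find. At delay $\tau_\circ\ln N$, stray activity covers $\alpha\ln N$ of the $\ln N$ nats needed to locate the target, and the drive supplies the rest at one nat per step.

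In summary, a single scalar hub signal can route pulses through a random recurrent network without any designed gates. The mechanism requires only a sharp, monotone response of links to hub activity and fixed random differences between them. The Supplemental Material realizes it with probabilistic threshold neurons of the type used in Ref. [3], in subnetworks of polylogarithmic size, with one dendritic branch per incoming link and no inhibition.

Earlier routing schemes act on the chosen pathway, through its inhibition [4] or through local gating pulses [5], or they switch the collective state of the network [6]. Changes of neuronal gain can bias the choice at a branch point [7]. Closest in spirit is Ref. [8], where an oscillation selects among chains by resonance with their delays. Exploiting heterogeneity under a common input is also the idea of ensemble control [9]. For disjoint chains, addressability is Pareto optimality among independent random vectors [10], and the transition at $n=\ln M$ is known [11]. Theorem 1 shows that it bounds every layered network. We are not aware of earlier results like Theorems 2 and 3. Lower bounds for finding paths in random graphs are known for the different setting of single-link queries [12].

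The drive here is prescribed within each trial, so feedback from the network acts between trials, whereas in Ref. [3] it acts during propagation. Delivery also allows other nodes to be active, within the budget $w$. Finally, our proof of Theorem 3(b) uses the bound on the gain. Whether a bound on the activity alone suffices there, and whether richer feedback closes the gap between $\tau_*$ and $\tau_\circ$, remain open.

## Supplemental Material

**Preliminaries.** We generate the network from independent variables $\xi_{uv}$, $u\ne v$, uniform on $[0,N/b]$. The pair $(u,v)$ is a link if $\xi_{uv}\le1$, and then $\theta_{uv}=\xi_{uv}$. We write "whp" for "with probability tending to one", and $\Gamma_L$ for a sum of $L$ independent standard exponential variables. We use three standard facts.

(F1) Let $\rho>0$ solve $\rho=1-e^{-b\rho}$. A path from $s$ to $t$ exists with probability tending to $\rho^2$ [13]. For fixed $r$, the depth-$r$ out-neighborhood of $s$ and in-neighborhood of $t$ are whp disjoint. They converge in law to two independent Poisson($b$) Galton–Watson trees cut at depth $r$. For fixed $J$, generation $r$ of such a tree has at least $J$ members with probability tending to $\rho$ as $r\to\infty$.

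(F2) For independent real variables, conditioning on an increasing event cannot raise the probability of a decreasing event (Harris' inequality [14]).

(F3) For every real $y$, Cramér's theorem gives $L^{-1}\ln\mathbb P(\Gamma_L\ge yL)\to-\max_{0<\sigma\le1}[(1-\sigma)y+\ln\sigma]$.

To count walks that revisit nodes, we decompose them relative to a subgraph $K$ containing their starting point. Following the walk, call a node or link *old* if it lies in $K$ or has already been visited. Whenever the walk leaves an old node by a new link, it begins a run that lasts until it next reaches an old node. Completed runs are *ears*, and a final unfinished run is the *tail*. The links in all ears and the tail are distinct and lie outside $K$. For given endpoints, the expected number of open ears occupying the steps $j+1,\dots,k$ is at most

$$N^{-1}\prod_{j<i\le k}bh_i .\tag{S1}$$

If an ear ends at one of its own nodes, we specify that endpoint by its position in the ear.

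**Lower bound in Theorem 2.** Fix $\tau<\tau_*$ and put $n=\lfloor\tau\ln N\rfloor$. Choose $\sigma\in(0,1]$ with

$$(1-\sigma)\alpha+\tau(\sigma\ln b-\ln\sigma)<1.\tag{S2}$$

Let $\gamma$ be a path of $m\le n$ links from $s$, with threshold sequence $x$. Call it *quiet* if $W(x)\le w$ or $G(x)\le w$. Put $\mu=\prod_kbx_k$. We claim that for large $N$,

$$\mathbb P(\gamma\text{ is quiet}\mid\gamma\text{ has thresholds }x)\le\min\{1,2w/\mu\}.\tag{S3}$$

We may assume $\mu>w$, so that $G(x)>w$. Put $N'=N-\lceil w\rceil-n-1$ and explore the side branches of $\gamma$ as follows. At step $k$, every node found at step $k-1$ tests its connections to $N'$ nodes that are neither on $\gamma$ nor found so far. The node of $\gamma$ at depth $k-1$ tests $N'-1$ such connections. A node is found if the tested variable is at most $x_k$, and it then belongs to $A_k$. No connection is tested twice, and enough nodes are available as long as at most $w$ have been found.

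Compare this with an $N'$-ary tree whose edges at depth $k$ are open independently with probability $bx_k/N$. Let $Z$ count the open paths to depth $m$, and let $\hat Z$ be $Z$ conditioned on one given path being open. The exploration can be coupled to the conditioned tree so that $W(x)\le w$ implies $\hat Z\le w$. By symmetry, $\mathbb P(\hat Z=z)=z\,\mathbb P(Z=z)/\mathbb EZ$, the usual size-biasing identity [15]. Hence $\mathbb P(\hat Z\le w)\le w/\mathbb EZ$. Since $\mathbb EZ=(N'/N)^m\mu\ge\mu/2$, this proves (S3). The exploration never tests a connection into $\gamma$. Thus (S3) also holds given an additional link from the end of $\gamma$ back into $\gamma$.

Suppose that a drive of length at most $n$ delivers and has $W\le w$ or $G\le w$. Take an open walk to $t$ and its longest initial segment without repeated nodes. Both $W$ and $G$ are monotone in the values and the length of the drive, so this segment is quiet. It either ends at $t$ or is followed by a link back into itself. By (S3), the expected number of such configurations is at most

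$$\frac{1+bn}N\sum_{m\le n}b^m\int_{[0,1]^m}\Big(\frac{2w}{\mu}\Big)^{1-\sigma}dx\le\frac{n(1+bn)}N\,(2w)^{1-\sigma}\Big(\frac{b^\sigma}\sigma\Big)^n .$$

This tends to zero by (S2). Since $\rho>0$, the conclusion survives conditioning on a path from $s$ to $t$. $\square$

**Two lemmas.** The first shows that the gain controls the activity around a given path.

**Lemma 1.** *Fix $C,\varepsilon>0$. Condition on a given path $\gamma$ from $s$ with $n\le C\ln N$ links and on its thresholds. Let $h$ be a drive of length $n$ determined by these thresholds, with $G(h)\le N^{1-\varepsilon}$. For large $N$, the conditional expectation of $W(h)$ is at most $2G(h)$.*

*Proof.* For each $k$ and each $v\in A_k$, decompose an open walk of length $k$ to $v$ relative to $K=\gamma$. If the walk has no ear, it follows $\gamma$ up to some step $j$ and then takes a tail, which may be empty. The expected number of such walks, summed over $j\le k$, is at most $G$.

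Otherwise, record its $z\ge1$ ears and its tail, together with their time windows. This record determines $(v,k)$. There are at most $2n+1$ old nodes. Summing (S1) over endpoints and windows bounds the expected number of records by

$$(2n+1)\,G\sum_{z\ge1}\big[(2n+1)^2G/N\big]^z=o(G).\qquad\square$$

For the second lemma, fix $L$ and a measurable set $D\subset[0,1]^L$ with $\lambda=b^L|D|>1$. Put $m=\lceil\ln N/\ln\lambda\rceil$. An *$r$-route* is a path of $mL+2r$ links from $s$ to $t$ whose thresholds, apart from the first $r$ and the last $r$, form $m$ consecutive blocks that each lie in $D$.

**Lemma 2.** *The expected number of $r$-routes is at most $b^{2r}\lambda$, and*

$$\liminf_{r\to\infty}\ \liminf_{N\to\infty}\ \mathbb P(\text{an $r$-route exists})\ge\rho^2 .$$

*Proof.* The expectation is at most $b^{2r}\lambda^m/N\le b^{2r}\lambda$.

Fix $J$ and reveal the two neighborhoods in (F1). With probability approaching $\rho^2$ in the stated order of limits, they are disjoint, have at most $\ln N$ nodes, and each contain $J$ nodes at depth exactly $r$. Choose $J$ such nodes on each side. Let $Y$ count the paths of $n'=mL$ links from the first set to the second that have all blocks in $D$ and all intermediate nodes outside both neighborhoods. These paths use only unrevealed variables, and each extends to an $r$-route. Conditionally on the neighborhoods,

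$$\mathbb EY=(1+o(1))\Lambda,\qquad\Lambda=J^2\lambda^m/N\ge J^2 .$$

Paths without common links contribute nothing to the variance of $Y$. Fix a counted path $\gamma$ and consider candidates $\gamma'\ne\gamma$ that share links with it. The shared links form node-disjoint segments of total length $\ell$. Let $i,i'\in\{0,1\}$ indicate whether an initial and a final segment are shared, and let $z$ count the other segments.

Given the positions and lengths of the segments, there are at most $J^{2-i-i'}N^{n'-1-\ell-z}$ choices for $\gamma'$. The segments meet at most $\ell/L+2(z+i+i')$ of its blocks. We keep the condition $D$ on the other blocks, and otherwise require only that the unshared links exist. The conditional expected number of counted paths $\gamma'$ of this type is then at most

$$\Lambda\,J^{-i-i'}N^{-z}\,\lambda^{-\ell/L}\,|D|^{-2(z+i+i')}.$$

A shared initial or final segment is determined by its length. Every other segment has at most $n'^3$ choices of length and of positions in the two paths. With $B=|D|^{-2}\sum_{\ell\ge1}\lambda^{-\ell/L}$, summation gives

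$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1{J^2}+\Big(1+\frac BJ\Big)^2-1+o(1).$$

Apply Chebyshev's inequality and let $J\to\infty$. $\square$

**Upper bound in Theorem 2.** Fix $\tau>\tau_*$ and put $a=\alpha/\tau$. By (5), we can choose $\kappa>0$, with $\kappa<a$ if $\alpha>0$, such that

$$\min_{0<\sigma\le1}\big[\sigma\ln b-\ln\sigma+(1-\sigma)(a-\kappa)\big]>1/\tau .\tag{S4}$$

Let

$$D=\Big\{x\in[0,1]^L:\ \prod_{i=1}^Lb(x_i+\eta)\le e^{(a-\kappa)L}\Big\}.$$

For $\eta=0$, its volume is $\mathbb P(\Gamma_L\ge(\ln b-a+\kappa)L)$. By (F3), $L^{-1}\ln\lambda$ then converges to the left side of (S4). We may therefore fix a large $L$, and then a small $\eta\in(0,\frac12]$, such that $\lambda>e^{L/\tau}$. For fixed $r$ and large $N$, the $r$-routes have length $n\le\tau\ln N$.

To an $r$-route with thresholds $x$, assign the delivering drive $h^+_k=\min\{1,x_k+\eta\}$. Every time window consists of complete blocks and at most $2L+2r$ further steps. Hence $G(h^+)=O(n)$ if $\alpha=0$, and $G(h^+)=O(n^2N^{\alpha-\kappa\tau})$ if $\alpha>0$. In both cases $G(h^+)=o(w)$, uniformly over routes.

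By Lemma 1 and Markov's inequality, a given $r$-route has $W(h^+)>w$ with conditional probability $o(1)$. The expected number of $r$-routes is bounded, so whp all of them give confined drives. Lemma 2 now yields $\mathbb P(T\le\tau\ln N)\ge\rho^2-o(1)$, and (F1) completes the proof. $\square$

Every drive between $x$ and $h^+$ also delivers and is confined. For each $\tau>\tau_*$, a number of hub activity levels independent of $N$ is therefore enough.

**Proof of Theorem 3(a).** Choose $\tau_\circ<\tau'<\tau$ and put $c=e^{1/\tau'}/b<1$. We use Lemma 2 with $L=1$ and $D=[0,c]$, so that $m=\lceil\tau'\ln N\rceil$. Fix $r$ and put $n=m+2r$.

The initial drive $h^0$ equals $1$ on the first $r$ and the last $r$ steps, and $c$ in between. If it does not deliver, the rule gives up. Otherwise it treats the $m$ middle steps in turn. It lowers each, by binary search, to the least level in $\{c/q,2c/q,\dots,c\}$ at which the current drive still delivers. For fixed $q$ this takes $O(\ln N)$ trials. Call the result $h^*$.

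First, whp every walk of length $n$ from $s$ to $t$ that is open under $h^0$ is a path, and hence an $r$-route. Indeed, any other such walk has at least two ears relative to $K=\{s,t\}$. The ears occupy disjoint windows, all factors $bh^0_k$ are at least one, and their full product is $O(N)$. By (S1), the probability of such a walk is at most

$$O(N)\sum_{z\ge2}\big[(n+2)^4/N\big]^z=o(1).$$

Thus some $r$-route is open under $h^*$. On the middle steps, $h^*$ equals the thresholds of this route rounded up to the grid, since otherwise the search would have chosen a lower level. The expected number of $r$-routes is bounded. It therefore suffices to show that the rounded drive of a given $r$-route is confined with conditional probability $1-o(1)$.

For a given $r$-route, the middle thresholds are independent and uniform on $[0,c]$. The terms $\ln(bh_k)$ of its rounded drive are then independent, identically distributed and bounded. Their mean $\nu_q$ tends to $\ln(bc)-1=1/\tau'-1$ as $q\to\infty$. Since $1-\tau'<\alpha$, we can fix $q$ and $\alpha'$ with $\max\{0,\tau'\nu_q\}<\alpha'<\alpha$.

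By the strong law of large numbers, whp all partial sums are within $o(\ln N)$ of their means, and then $G\le N^{\alpha'}$. Lemma 1 gives $W\le N^\alpha$ whp. Finally, let $r$ tend to infinity sufficiently slowly with $N$, and apply Lemma 2 and (F1). $\square$

**Proof of Theorem 3(b).** If $\tau<1/\ln b$, the claim follows from Theorem 2. We may thus assume $\delta=(1-\alpha-\tau)/3>0$. By fixing its random choices, we may also assume that the rule is deterministic. Count its output as one last trial. There are at most $Q=N^\beta+1$ trials, each of length at most $n_0=\lceil\max\{C,\tau\}\ln N\rceil$. We take $\beta<1/10$ and restrict it further below.

The *witness* of a trial that delivers is the lexicographically first open walk from $s$ to $t$ of the trial's length. The *history* before trial $j$ lists the earlier answers and witnesses. It determines the drive $h$ of trial $j$. Let $K_j$ consist of $s$, $t$ and all nodes and links of the earlier witnesses. During trial $j$ there are at most $R=N^{\beta+o(1)}$ old nodes.

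A *bridge* of $K_j$ is a walk that uses only links outside $K_j$, starts in $K_j$, passes through distinct nodes outside $K_j$, and ends in $K_j$ or at one of these nodes. We show that whp, in every trial $j$, every bridge made of links of that trial's witness satisfies

$$\prod_{f\in\text{bridge}}b\,\xi_f\ \ge\ N^{1-2\delta}e^{-\ell},\tag{S5}$$

where $\ell$ is its length.

Fix $j$ and the history. The history says that certain walks inside $K_j$ are open and that certain other walks are not open. Given the variables on the links of $K_j$, this is an increasing event in the remaining variables. By (F2), decreasing events in the remaining variables keep their unconditional upper bounds.

*Step 1: the witness has few ears.* The probability that there are $z_0$ successive ears of total length at most $n_0$, with all their links present, is at most $b^{n_0}(n_0R^2/N)^{z_0}$. For a sufficiently large constant $z_0$, this is at most $1/N$. We may thus assume that the witness has fewer than $z_0$ ears relative to $K_j$.

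*Step 2: the constraints on a bridge come from a short list.* Cut the ears at all nodes that are endpoints of ears. This leaves at most $3z_0$ *stretches*. An interior node of a stretch lies outside $K_j$ and has exactly one incoming and one outgoing link in the witness. Hence the witness traverses a stretch completely whenever it enters it. Likewise, every bridge made of its links is a concatenation of distinct stretches. There are thus $O(1)$ such bridges.

Define the *cap* $c_f$ of a link $f$ as the least $h_k$ over the steps $k$ at which the witness uses $f$. A stretch of a given length at most $\sqrt{n_0}$ has at most $n_0^{\sqrt{n_0}}$ possible cap sequences. A longer stretch is traversed at most $\sqrt{n_0}$ times, and its cap sequence is determined by its length and its entry times. Since $n_0=O(\ln N)$, the cap sequence of every bridge under consideration belongs to a list of size $N^{o(1)}$ that depends only on $h$.

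*Step 3: the caps are large.* Take a listed sequence $(c_i)$ with $\prod_ibc_i<N^{1-\delta}$. As in (S1), the expected number of bridges whose variables lie below this sequence is at most $R^2N^{-\delta}$. Their existence is a decreasing event. Except with probability $N^{2\beta-\delta+o(1)}$, every bridge under consideration therefore has $\prod_fbc_f\ge N^{1-\delta}$.

*Step 4: the thresholds are not far below the caps.* Condition also on the witness, choose one of its bridges, and fix all variables off that bridge. The witness is open exactly if $\xi_f\le c_f$ along the bridge. All other conditions on these variables say that some walk is not open. The variables are therefore uniform on $\prod_f[0,c_f]$, conditioned on an increasing event. By (F2) and a Chernoff bound,

$$\mathbb P\Big(\prod_f\frac{\xi_f}{c_f}<N^{-\delta}e^{-\ell}\Big)\le\mathbb P(\Gamma_\ell>\ell+\delta\ln N)\le N^{-\delta'}$$

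for all $\ell\le n_0$, where $\delta'>0$ depends only on $\delta$, $C$ and $\tau$.

Summing over the trials, (S5) fails somewhere with probability at most

$$Q\big(N^{-1}+N^{2\beta-\delta+o(1)}+O(N^{-\delta'})\big).$$

This tends to zero for $\beta<\min\{1/10,\delta/3,\delta'\}$.

It remains to exclude that the rule assembles a confined drive from pieces of different witnesses. Suppose that its output $h$ delivers and has length at most $\tau\ln N$. Follow the last witness until it first reaches $t$ or first revisits a node, and call this part $\pi$. Label each link of $\pi$ by the first trial whose witness contains it. Let $j$ be the largest label, and take the first link of $\pi$ with this label. It starts in $K_j$.

Continue along $\pi$ until reaching $K_j$ or the end of $\pi$. All links passed have label $j$, because a link with a smaller label has both endpoints in $K_j$. If the segment ends outside $K_j$, its last node is a revisited node. The earlier visit lies within the segment, since all nodes before the segment are in $K_j$.

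The segment is thus a bridge of $K_j$ made of links of the $j$th witness. It is open under $h$ during $\ell\le\tau\ln N$ consecutive steps. By (S5),

$$G(h)\ge N^{1-2\delta-\tau}=N^{\alpha+\delta},$$

so $h$ is not $N^\alpha$-confined. $\square$

**Realization by threshold neurons.** Fix $p,p^0\in(0,1]$ and $\epsilon_+>0$. Replace each node by $N_g=\lceil(\ln N)^8\rceil$ neurons, and add $3N_g$ hub neurons. For each link $(u,v)$, give every neuron of $v$ one dendritic branch. Each neuron of $u$ and each hub connects to this branch independently with probability $p$. The strengths are $\epsilon_+(2-\theta_{uv})/p^0$ and $\epsilon_+$, respectively. A neuron spikes with probability $p^0$ if the input on one of its branches reaches $\Theta_d=3\epsilon_+pN_g$, and is silent otherwise. Initially, each neuron of $s$ spikes with probability $p^0$. At step $k$, the first $\lfloor(1+h_k)N_g\rfloor$ hubs provide input.

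We claim that for $w=(\ln N)^2$, the drive in the upper bound of Theorem 2 can be chosen so that whp the spiking subnetworks at every step $k$ are exactly those in $A_k$.

Whp all out-degrees are at most $\ln N$, so at most $(\ln N)^3$ links leave the set $A_{k-1}$ produced by $h^+$. Choose $h_k\in[x_k,x_k+\eta]$ at distance at least $\eta/[4(\ln N)^3]$ from all their thresholds. Values above one act as one in (1), so this drive delivers and is confined.

Give each neuron an independent coin with success probability $p^0$ at each step. In the ideal process, exactly the neurons of $A_k$ with successful coins spike. The input to a branch of $(u,v)$ is then a sum of at most $4N_g$ independent bounded terms. Its mean is

$$\Theta_d+\epsilon_+pN_g(h_k-\theta_{uv})+O(1)$$

if $u\in A_{k-1}$, and at most $\Theta_d-\epsilon_+pN_g/2$ otherwise. By Hoeffding's inequality, the input falls on the wrong side of $\Theta_d$ with probability $\exp[-\Omega((\ln N)^2)]$. A union bound over all branches and steps shows that whp the actual and ideal processes coincide. Whp every active subnetwork also has a successful coin, which proves the claim. $\square$
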